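# The Price of Non-Convex Constraints in Weakly Convex Optimization Is a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly convex problems have subgradient complexity $O(\epsilon^{-4})$ with or without weakly convex constraints, which suggests that non-convexity of the constraints is free. This paper shows that it has a cost and determines that cost. Let $D$ be the diameter of the domain, $\rho$ the weak convexity modulus, $\Delta$ the initial objective gap, and $\Gamma=\Delta/(\rho D^2)$. The optimal number of quadratically regularized subproblems for finding a nearly $\epsilon$-stationary point is $\Theta(D^2\epsilon^{-2}\min\{1,\Gamma\})$ under convex constraints and $\Theta(D^2\epsilon^{-2}\log(1+\Gamma))$ under weakly convex constraints. The same formulas give the gradient complexity of smooth problems. Multiplied by $(M/\rho\epsilon)^2$, they give the subgradient complexity of $M$-Lipschitz problems. The upper bounds need no constraint qualification and improve the known dependence on $\Gamma$ from linear to logarithmic. The lower bounds hold for all randomized algorithms, even with one constraint satisfying the uniform Slater's condition.

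## 1 Introduction

Many learning tasks minimize one loss while keeping other losses below given levels. They take the form

$$f^*\equiv\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x)\equiv\max_{i=1,\dots,m}f_i(x)\le0,\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most $D$, and $f,f_1,\dots,f_m$ are $\rho$-weakly convex. Ma, Lin and Yang (2020) approach (1) by adding the same quadratic to the objective and to the constraint. With regularization parameter $2\rho$, their subproblem at $x$ is

$$\varphi(x)\equiv\min_{y\in\mathcal X}\Big\{F_x(y)\equiv f(y)+\rho\|y-x\|^2\ \ \text{s.t.}\ \ G_x(y)\equiv g(y)+\rho\|y-x\|^2\le0\Big\}.\tag{2}$$

Its solution $\hat x$ provides both a stationarity measure, $\|x-\hat x\|$, and the step of their inexact quadratically regularized constrained (IQRC) method. Their bound on the number of subproblems needed to reach $\|x-\hat x\|\le\epsilon$ is proportional to $\epsilon^{-2}$ and to the initial objective gap.

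The dependence on $\epsilon$ is the same as without functional constraints, but the dependence on the gap is not. When $g$ is absent, one proximal step brings the objective within $\rho D^2$ of its minimum, so $O(D^2/\epsilon^2)$ steps suffice from any start. When $g$ is present, the quadratic in the constraint limits the step length and this argument fails. We therefore ask whether a non-convex constraint really makes the initial gap matter, and by how much.

### 1.1 Optimization Problems with a Large Initial Gap

The relevant quantity is $\Gamma=\Delta/(\rho D^2)$, where $\Delta$ bounds the initial gap. It compares the gap with the total amount of non-convexity on $\mathcal X$.

**Neyman-Pearson classification.** With a sigmoid loss and linear models in a ball, $\rho$ is bounded in terms of the data. The gap can be proportional to the radius, while $\rho D^2$ is quadratic in it. Thus $\Gamma$ can be large for strongly regularized models.

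**Learning with fairness constraints.** When the training loss is convex, $\rho$ comes from the constraints alone. Multiplying the loss by a constant then multiplies $\Gamma$ by that constant and leaves the solutions unchanged.

### 1.2 Contributions

We determine the following dimension-free complexities up to universal constants.

| Constraints | Subproblems, or gradients of smooth functions | Subgradients of $M$-Lipschitz functions |
|---|---|---|
| None or convex | $\frac{D^2}{\epsilon^2}\min\{1,\Gamma\}$ | $\frac{M^2D^2}{\rho^2\epsilon^4}\min\{1,\Gamma\}$ |
| Weakly convex | $\frac{D^2}{\epsilon^2}\log(1+\Gamma)$ | $\frac{M^2D^2}{\rho^2\epsilon^4}\log(1+\Gamma)$ |

- The IQRC method with a stopping test, or its linearized version for smooth problems, attains the second row without any constraint qualification (Theorems 1 and 2).
- Under convex constraints the logarithm disappears, even for a non-convex objective (Theorem 3).
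- No randomized algorithm improves any entry (Theorem 4). The logarithm is already necessary for a known linear objective and one smooth constraint.

## 2 Related Work

Ma et al. (2020) and Boob et al. (2023) introduced methods based on (2) and analyzed them under constraint qualifications. The closest upper bound to ours is by Jia and Grimmer (2022), who find approximate Fritz John points with $O(\epsilon^{-4})$ subgradients, without qualification or compactness. We use their observation that inexact steps stay feasible as long as they are long, which gives a stopping test. Huang and Lin (2023) and Liu and Xu (2025) give single-loop methods, and Cartis et al. (2014) obtain the order $\epsilon^{-2}$ for smooth problems. To our knowledge, all earlier dimension-free bounds for general non-convex constraints grow at least linearly with the gap.

If $g$ is a negative constant, (2) restricts the step to a ball. Such steps decrease the gap of a convex objective geometrically (Carmon, Jambulapati et al., 2020). Theorem 1 finds a similar contraction for general weakly convex data.

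Without constraints, Carmon, Duchi et al. (2020) prove the optimal lower bound for smooth functions. Li and Pan (2026) prove it for Lipschitz weakly convex functions, where it reads $\Omega(M^2\Delta/(\rho^3\epsilon^4))$ in our notation. Liu and Wu (2026) study large gaps and obtain linear dependence in high dimension and polylogarithmic dependence in fixed dimension. These results do not involve functional constraints.

Our hard instance uses the zero-chain method and the max-affine functions of Nemirovski and Yudin (1983). Each of its non-smooth chains couples max-affine blocks through smooth progress functions, as in Li and Pan (2026). The new ingredient is a constraint that forces an algorithm through $\Theta(\log\Gamma)$ chains in succession inside one bounded set.

## 3 Preliminaries

Norms are Euclidean and $\partial$ is the Fréchet subdifferential. A function $h$ is *$\rho$-weakly convex* on $\mathcal X$ if $h+\frac\rho2\|\cdot\|^2$ is convex there. In that case $h(y)\ge h(x)+\zeta^\top(y-x)-\frac\rho2\|y-x\|^2$ for all $x,y\in\mathcal X$ and $\zeta\in\partial h(x)$.

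**Assumption 1.**

- A. $\mathcal X$ is a known compact convex set of diameter at most $D$.
- B. $f,f_1,\dots,f_m$ are continuous and $\rho$-weakly convex on $\mathcal X$, with $\rho>0$.
- C. A point $x_0\in\mathcal X$ with $g(x_0)\le0$ and $f(x_0)-f^*\le\Delta$ is given.

**Definition 1** (Ma et al., 2020)**.** A point $x\in\mathcal X$ is *nearly $\epsilon$-stationary* if (2) is feasible and $\|x-\hat x\|\le\epsilon$.

The *uniform Slater's condition* holds with margin $\sigma>0$ if $\min_{\mathcal X}G_x<-\sigma$ for every $x\in\mathcal X$ with $g(x)\le\sigma$. For $\epsilon^2\le\sigma$ this implies the condition of Ma et al. Our upper bounds do not use it, and our hard instances satisfy it.

An algorithm knows the parameters and queries points $x\in\mathcal X$ through one of three oracles. Only queries are counted.

- The **subproblem oracle** returns $\hat x$ and $\varphi(x)$, or reports that (2) is infeasible.
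- The **gradient oracle** returns the values and gradients of $f,f_1,\dots,f_m$. With it we assume that these gradients are $\rho$-Lipschitz on $\mathcal X$.
- The **subgradient oracle** returns the values of $f$ and $g$ and a subgradient of each. With it we assume that their subdifferentials on $\mathcal X$ are nonempty and bounded by $M\ge\max\{\rho D,\Delta/D\}$.

The condition $\Delta\le MD$ loses nothing, since no gap exceeds $MD$. The condition $M\ge\rho D$ then follows whenever $\Gamma\ge1$. Throughout, $0<\epsilon\le D$ and

$$N_{\rm wc}=\frac{D^2}{\epsilon^2}\log(1+\Gamma),\qquad N_{\rm cvx}=\frac{D^2}{\epsilon^2}\min\{1,\Gamma\},\qquad \mathcal K=\frac{M^2}{\rho^2\epsilon^2}.$$

All proofs are in the appendix.

## 4 The IQRC Method with a Stopping Test

Call $y\in\mathcal X$ a *$\delta$-solution* of (2) if $F_x(y)\le\varphi(x)+\delta$ and $G_x(y)\le\delta$.

**Algorithm 1.** Set $\delta=\rho\epsilon^2/32$. For $t=0,1,\dots$:

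1. Compute a $\delta$-solution $x_{t+1}$ of (2) at $x=x_t$.
2. If $\|x_{t+1}-x_t\|\le\epsilon/2$, return $x_t$.

The analysis uses a standard form of the Fritz John conditions.

**Lemma 1.** *Let $F,G$ be continuous and strongly convex on $\mathcal X$ with moduli $\mu_F,\mu_G$, and let $\bar y$ minimize $F$ over $\{y\in\mathcal X:G(y)\le0\}$. There is $\alpha\in[0,1]$ such that $(1-\alpha)G(\bar y)=0$ and, for all $y\in\mathcal X$,*

$$\alpha\big(F(y)-F(\bar y)\big)+(1-\alpha)G(y)\ge\frac{\alpha\mu_F+(1-\alpha)\mu_G}{2}\|y-\bar y\|^2.\tag{3}$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns a feasible, nearly $\epsilon$-stationary point within $1+17N_{\rm wc}$ iterations.*

The proof never bounds the multiplier $\lambda_t=1/\alpha_t-1$. A long step leaves slack of order $\rho\epsilon^2$ in the constraint, and the next subproblem converts this slack into a decrease of order $(1+\lambda_t)\rho\epsilon^2$. The same multiplier certifies that the remaining *global* gap is at most $(1+\lambda_t)\rho D^2$. It cancels in the ratio of these two quantities.

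### 4.1 Oracles for Non-Smooth and Smooth Problems

For non-smooth data we solve (2) by the switching subgradient method (Polyak, 1967), in the version of Ma et al. For smooth data we linearize each function in (2), which gives a moving balls step (Auslender et al., 2010).

**Theorem 2.** *Under Assumption 1, a feasible, nearly $\epsilon$-stationary point can be found deterministically with $O(\mathcal K(1+N_{\rm wc}))$ subgradient queries, or with $O(1+N_{\rm wc})$ gradient queries.*

### 4.2 Convex Constraints

**Theorem 3.** *Suppose also that $f_1,\dots,f_m$ are convex on $\mathcal X$. Then $O(1+N_{\rm cvx})$ subproblem queries, or $O(1+N_{\rm cvx})$ gradient queries, or $O(\mathcal K(1+N_{\rm cvx}))$ subgradient queries suffice.*

## 5 Lower Bounds

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $\epsilon\le c\min\{D,\sqrt{\Delta/\rho}\}$. Consider a randomized algorithm that makes at most $cN_{\rm wc}$ subproblem queries, or $cN_{\rm wc}$ gradient queries, or $c\mathcal KN_{\rm wc}$ subgradient queries. There is an instance with $m=1$ on which its output is nearly $\epsilon$-stationary with probability at most $1/4$.*

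*The instance satisfies Assumption 1, the assumptions of the oracle, and the uniform Slater's condition with margin $c\rho D^2$. If $\Gamma\ge1/c$, its objective is linear and may be disclosed in advance. With $N_{\rm cvx}$ in place of $N_{\rm wc}$, the query lower bounds hold on instances whose constraint is a negative constant.*

**Remark 1.** The functions $\alpha f+(1-\alpha)[g]_+$, for $\alpha\in[0,1]$, and $\max\{f-\theta,g\}$ are $\rho$-weakly convex. By Theorem 3, a nearly $\epsilon$-stationary point of any one of them costs $O(\mathcal KD^2/\epsilon^2)$ subgradients. Hence, for large $\Gamma$, a penalty or level-set scheme that accesses the problem only through such black-box solves needs $\Omega(\log\Gamma)$ of them, however it selects its parameters.

### 5.1 The Hard Instance

Fix integers $L,B\ge1$ and positive multiples $n,K$ of $8$. A *register* is a vector in

$$\Sigma=\Big\{v\in\mathbb R_+^{\{0,\dots,L\}\times\{1,\dots,B\}}:\ \|v\|_1\le1\Big\}.$$

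A point of $\mathcal X$ consists of a probability vector $p=(p_0,\dots,p_{L+1})$, two key registers $u^0,u^1$, and work registers $z^0_{jk},z^1_{jk}$ for $1\le j\le n$ and $1\le k\le K$. We use the norm

$$\|x\|^2=\|p\|_2^2+\sum_{i=0,1}\Big(\|u^i\|_2^2+\frac1{nK}\sum_{j,k}\|z^i_{jk}\|_2^2\Big),$$

which is the standard Euclidean norm after rescaling coordinates. The diameter of $\mathcal X$ is at most $\sqrt{10}<4$.

Each *epoch* $e=1,\dots,L$ has hidden *symbols* $b_e,b_{ejk}\in\{1,\dots,B\}$, and $b_0=1$. With $\bar e=e\bmod2$, define

$$\kappa_e=u^{\bar e}[e,b_e],\qquad \xi_{ejk}=z^{\bar e}_{jk}[e,b_{ejk}],\qquad a_{ej}=\frac1K\sum_k\xi_{ejk},\qquad Q_e=p_e+p_{e+1}.$$

Thus each symbol selects one *hidden coordinate* from its own set of $B$ coordinates. We call $\kappa_e$ a *key* and $(\xi_{ejk})_k$ a *block*.

Let $\psi(t)=[4t-1]_+^2$ and $\omega(t)=[8t-7]_+^2$. Let $\chi(t)$ equal $0$ for $t\le\frac12$, equal $1$ for $t\ge\frac34$, and equal $3(4t-2)^2-2(4t-2)^3$ in between, so that $0\le\chi'\le6$. Put $S_0=0$, $\eta=10^{-3}$, and

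$$S_e=\frac1n\sum_{j=1}^n\psi(a_{ej})\in[0,9],\qquad r(\kappa,S)=\omega(\kappa)+\eta S+\eta[S+\kappa-3]_+^2.$$

Each epoch also has a *guide* $U_e$. For the subproblem and gradient oracles we use the smooth guide

$$U_e=-\frac1n\,\omega(Q_e)\,\omega(\kappa_{e-1})\sum_{j=1}^n\chi(a_{e,j-1})\,a_{ej},\qquad a_{e0}=1.$$

For the subgradient oracle we use the non-smooth guide

$$U_e=\frac1n\Big[\max_{j,k}h_{ejk}+12(Q_e+\kappa_{e-1})-18\Big]_+,$$

$$h_{ejk}=-\sum_{i=1}^{j-1}\big(1-\chi(a_{ei})\big)-\chi(a_{ej})-\xi_{ejk}-k\tau,\qquad \tau=\frac1{8K}.$$

With universal constants $0<\gamma\le\eta/8$ and $W\ge2$ chosen in the appendix, the **constrained instance** is

$$f=\sum_{i=0}^{L+1}W^{L+1-i}p_i,\qquad g=\frac12-R+\gamma\sum_{e=1}^LU_e,\qquad R=\sum_{e=0}^L\omega(Q_e)\,r(\kappa_e,S_e).\tag{4}$$

The start $x_0$ has $p_0=\kappa_0=1$ and all other coordinates zero, so $g(x_0)=-\frac12$.

The **unconstrained instance** has $L=1$ and the same start. Its objective is $H=U_1-S_1$ with $Q_1$ and $\kappa_0$ replaced by $1$. Its constraint is a constant, negative enough never to be active in (2).

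In (4), the objective pushes the mass of $p$ toward later epochs, and feasibility requires holding the key of the current epoch. Key $e-1$ switches on guide $e$, which discloses the blocks of epoch $e$ in order. Key $e$ becomes visible only when $S_e$ is large. Registers are reused every second epoch, so an additional epoch adds nothing to the diameter bound and multiplies the range of $f$ by about $W$.

## 6 Conclusion

On a bounded domain, convex constraints do not increase the complexity of finding a nearly stationary point. For $\Gamma\ge1$, weakly convex constraints multiply it by $\Theta(\log(1+\Gamma))$, and quadratic regularization attains this optimum.

These results concern noise-free oracles, unrestricted dimension, and Definition 1. That definition controls the KKT residual divided by $1+\lambda$, and we make no optimality claim for the unnormalized residual. We have not treated stochastic constraints.

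## A Appendix

### A.1 Proof of Lemma 1

Consider the pairs $(a,b)$ such that $a>F(y)-F(\bar y)$ and $b>G(y)$ for some $y\in\mathcal X$. They form an open convex set that misses the origin. A separating line has a nonnegative normal, which we normalize to $(\alpha,1-\alpha)$. The left side of (3) is then nonnegative on $\mathcal X$. At $\bar y$ it equals $(1-\alpha)G(\bar y)\le0$, so it vanishes there and $\bar y$ minimizes it. Strong convexity gives (3). ∎

### A.2 Proof of Theorem 1

Write $\varphi_t=\varphi(x_t)$, $s=\rho\epsilon^2/8$ and $E=\rho D^2$. Suppose $x_t$ is feasible. Then (2) is feasible and $f^*\le\varphi_t\le f(x_t)$. Lemma 1 applies with $\mu_F=\mu_G=\rho$ and gives a weight $\alpha_t$.

Taking $y=x_{t+1}$ in (3) yields $\|x_{t+1}-\hat x_t\|\le\sqrt{2\delta/\rho}=\epsilon/4$. If the algorithm stops, then $\|x_t-\hat x_t\|\le3\epsilon/4$. Otherwise, since $\delta-\rho\epsilon^2/4\le-s$,

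$$g(x_{t+1})\le-s,\qquad f(x_{t+1})\le\varphi_t-s.\tag{5}$$

By induction, the output is feasible and nearly $\epsilon$-stationary.

Suppose iterations $0,\dots,T-1$ do not stop, and let $1\le t\le T$. Taking $y=x_t$ in (3) and using (5) gives

$$0\le\alpha_t\big(f(x_t)-\varphi_t\big)+(1-\alpha_t)g(x_t)\le\alpha_t(\varphi_{t-1}-\varphi_t)-s.$$

Taking for $y$ a global solution of (1) gives $0\le\alpha_t(f^*-\varphi_t)+E$. Thus

$$\alpha_t(\varphi_{t-1}-\varphi_t)\ge s,\qquad\alpha_t(\varphi_t-f^*)\le E.\tag{6}$$

In particular $\alpha_t>0$. Put $V_t=\varphi_t-f^*+E$. Then $\alpha_tV_t\le2E$, so

$$V_{t-1}\ge V_t+\frac s{\alpha_t}\ge\Big(1+\frac s{2E}\Big)V_t.$$

We have $V_0\le\Delta+E$ and $V_T\ge E$. Using $\log(1+u)\ge u/(1+u)$, we obtain

$$T\le(1+2E/s)\log(1+\Delta/E).\tag{7}$$

The right side is at most $17N_{\rm wc}$. ∎

### A.3 Proof of Theorem 2

*Subgradient oracle.* Ma et al. (2020, Theorem 2 and its proof) show that their switching subgradient method, started at a feasible $x$, returns a $\delta$-solution of (2) after $\lceil4(M^2+4\rho^2D^2)/(\rho\delta)\rceil$ queries. This number is $O(\mathcal K)$, and Theorem 1 gives the claim.

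*Gradient oracle.* Define $\tilde F_t,\tilde G_t$ as $F_{x_t},G_{x_t}$ with each of $f,f_1,\dots,f_m$ replaced by its linearization at $x_t$. Both are $2\rho$-strongly convex. On $\mathcal X$,

$$\tfrac\rho2\|y-x_t\|^2\le\tilde F_t(y)-f(y)\le\tfrac{3\rho}2\|y-x_t\|^2,\tag{8}$$

and the same bounds hold for $\tilde G_t-g$. Let $x_{t+1}$ minimize $\tilde F_t$ over $\mathcal X$ subject to $\tilde G_t\le0$, and now write $\varphi_t=\tilde F_t(x_{t+1})$. This takes one query. Return $x_{t+1}$ once $\|x_{t+1}-x_t\|\le\epsilon/7$.

By (8), all iterates are feasible and $f^*\le f(x_{t+1})\le\varphi_t\le f(x_t)$. Before stopping, (5) holds with $s=\rho\epsilon^2/98$. The two substitutions in A.2 give (6) with $E=\frac32\rho D^2$. Hence (7) bounds the number of queries by $O(1+N_{\rm wc})$.

For the output $y=x_{t+1}$, put $z=\hat y$. Since $y$ is feasible, $f(z)+\rho\|z-y\|^2\le f(y)\le\varphi_t$ and $g(z)+\rho\|z-y\|^2\le0$. Lemma 1 for $\tilde F_t,\tilde G_t$, together with (8), gives

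$$\rho\|z-y\|^2\le\tfrac{3\rho}2\|z-x_t\|^2-\rho\|z-y\|^2.$$

So $\|z-y\|\le\frac{\sqrt3}2(\|z-y\|+\epsilon/7)$, which implies $\|z-y\|\le\epsilon$. ∎

### A.4 Proof of Theorem 3

If $\Gamma\le1$, then $N_{\rm wc}\le N_{\rm cvx}$ and Theorems 1 and 2 apply. It remains to prove the bounds with $D^2/\epsilon^2$ in place of $N_{\rm cvx}$. Both values of $s$ used above satisfy $s\le\rho D^2/2$.

*Subproblem and gradient oracles.* Run Algorithm 1 with exact solutions, or the linearized method of A.3. Suppose iterations $0,\dots,T-1$ do not stop, with $T\ge1$. Put $z=x_T$, so that $g(z)\le-s$. For $t<T$, Lemma 1 at $y=z$ gives

$$\rho\|z-x_{t+1}\|^2\le\rho\|z-x_t\|^2-\alpha_t\big(\varphi_t-f(z)-\tfrac12\rho D^2\big)-(1-\alpha_t)s.\tag{9}$$

For exact solutions this uses $\mu_F=\rho$ and $\mu_G=2\rho$. For the linearized method both moduli are $2\rho$, the linearized constraints lie below $g$, and the linearized objective lies below $f+\frac12\rho D^2$.

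By (6), $\varphi_t$ decreases by at least $s$ per iteration. The indices with $\varphi_t-f(z)\ge\rho D^2$ therefore form an initial segment. At each of them, (9) decreases $\rho\|z-x_t\|^2$ by at least $s$, so there are at most $\rho D^2/s$ such indices. The remaining indices satisfy $s\le\varphi_t-f(z)<\rho D^2$, so there are at most $\rho D^2/s$ of those as well. Hence $T=O(D^2/\epsilon^2)$.

*Subgradient oracle.* Let $s=\rho\epsilon^2/8$. From $y_0=x_0$, make $\lfloor M^2D^2/s^2\rfloor+1$ queries along

$$y_{k+1}=\mathrm{Proj}_{\mathcal X}\big(y_k-sM^{-2}\zeta_k\big),$$

where $\zeta_k\in\partial f(y_k)$ if $g(y_k)\le0$, and $\zeta_k\in\partial g(y_k)$ otherwise. Let $x_0'$ be the feasible queried point with the least objective value.

Fix $z\in\mathcal X$ with $g(z)\le-s$. If $y_k$ is infeasible, or is feasible with $f(y_k)>f(z)+\rho D^2$, then $\zeta_k^\top(y_k-z)\ge s$. In that case $\|y_{k+1}-z\|^2\le\|y_k-z\|^2-s^2/M^2$. This cannot happen at every query, so $f(x_0')\le f(z)+\rho D^2$ for every such $z$.

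Now run Algorithm 1 from $x_0'$. After $T\ge1$ iterations without stopping, (5) gives $g(x_T)\le-s$ and $f(x_T)\le f(x_0')-Ts$. Hence $T\le\rho D^2/s$. Each of the two phases costs $O(\mathcal KD^2/\epsilon^2)$ queries. ∎

### A.5 Proof of Theorem 4

Below, $C$ denotes a universal constant that may change from line to line. A direction $v$ is *admissible* at $y$ if $y+\theta v\in\mathcal X$ for small $\theta>0$. Admissible directions form a convex cone. The directional derivatives of $g$ and $H$ are sublinear, because these functions are sums of finite maxima of $C^1$ functions.

We repeatedly use that $Q_e+Q_{e'}\le1$ when $|e-e'|\ge2$. In particular, at most two indices have $Q_e>\frac12$.

**Lemma 2.** *Both guides have the following properties on $\mathcal X$.*

*(a) $|U_e|\le1$, and $U_e$ is $C$-Lipschitz in $(Q_e,\kappa_{e-1})$. It vanishes near every point with $Q_e\le\frac12$ or $\kappa_{e-1}\le\frac12$.*

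*(b) The gradients of $S_e$, $R$ and the smooth guide are bounded by $C$ and are $C$-Lipschitz. The non-smooth guide is a finite maximum of functions whose gradients are $C$-Lipschitz and bounded by $C+\sqrt{K/n}$.*

*(c) Suppose $\omega(Q_e)\ge\frac18$, $\omega(\kappa_{e-1})\ge\frac18$ and $S_e<4$ at $y$. There is an admissible $v$, changing only work registers of parity $\bar e$, such that*

$$\|v\|\le\sqrt{2/n},\qquad S_e'(y;v)\ge0,\qquad U_e'(y;v)-S_e'(y;v)\le-\frac1{256n}.$$

*Proof.* (a) This is immediate for the smooth guide. For the other it follows from $-3<\max_{j,k}h_{ejk}<0$ and $n\ge8$.

(b) The linear map $x\mapsto(a_{e1},\dots,a_{en})$ has norm $\sqrt n$. Let $\Phi$ be a sum of at most $n$ terms, the $j$th depending only on $a_{e,j-1}$ and $a_{ej}$, with uniformly bounded and Lipschitz derivatives on $[0,1]^2$. As a function on $[0,1]^n$, $\Phi$ has a $C$-Lipschitz gradient of norm at most $C\sqrt n$. Hence $\Phi/n$, as a function of $x$, has a $C$-Lipschitz gradient of norm at most $C$.

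This covers $S_e$, the sum in the smooth guide divided by $n$, and $(h_{ejk}+\xi_{ejk})/n$. The linear function $\xi_{ejk}/n$ has gradient norm $\sqrt{K/n}$. The chain rule finishes the proof, since near any point at most two summands of $R$ are nonzero.

(c) Since $\psi(\frac34)=4$, there is a first $J\ge1$ with $a_{eJ}<\frac34$. Let $v$ move each register $z^{\bar e}_{Jk}$ to the vertex of $\Sigma$ at which $\xi_{eJk}=1$. Then $\|v\|^2\le2/n$. Denoting derivatives along $v$ by dots,

$$\dot\xi_{eJk}=1-\xi_{eJk}\ge0,\qquad\dot a_{eJ}=1-a_{eJ}>\tfrac14,\qquad n\dot S_e=\psi'(a_{eJ})\,\dot a_{eJ}\ge0.$$

For the smooth guide, $\chi(a_{e,J-1})=1$ gives $n\dot U_e\le-\frac1{64}\cdot\frac14$.

For the non-smooth guide, $Q_e,\kappa_{e-1}>\frac78$, so the bracket is positive. If $a_{eJ}\ge\frac12$, every $h_{ejk}$ has derivative at most $6\dot a_{eJ}$, while $\psi'(a_{eJ})\ge8$. Thus $n(\dot U_e-\dot S_e)\le-\frac12$.

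If $a_{eJ}<\frac12$, all pieces with $j\ne J$ are below $-1$, whereas $\max_kh_{eJk}\ge-a_{eJ}-\frac18>-\frac58$. Every active piece therefore has $j=J$ and $\xi_{eJk}<\frac58$. Since $\chi'(a_{eJ})=0$, we get $n\dot U_e\le-\frac38$. ∎

Convexity on a convex set is a local property, and locally at most two guides are nonzero. So for every sufficiently large universal $\rho_0\ge1$, the functions $g$ and $H$ are $\rho_0$-weakly convex on $\mathcal X$, with subgradients bounded by $\rho_0(1+\sqrt{K/n})$. With the smooth guide, their gradients are $\rho_0$-Lipschitz. We fix such a $\rho_0$, also large enough for Lemma 5, and use $\rho=\rho_0$ in (2) until the final rescaling.

Call $e\in\{0,\dots,L\}$ *ready* at $y$ if $\omega(Q_e)\ge\frac18$ and at least one of $\omega(\kappa_e)\ge\frac18$ and $S_e\ge4$ holds.

**Lemma 3.** *For suitable universal $\gamma,c_1>0$, the constrained instance has the following properties.*

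*(a) If $g(y)\le\frac1{16}$, some $e$ has $\omega(Q_e)\ge\frac18$ and $\omega(\kappa_e)\ge\frac18$.*

*(b) If $g(y)\ge-\frac1{16}$ and $e$ is ready, there is $v$ with $y+v\in\mathcal X$, $\|v\|\le2$, $f'(y;v)\le W^{L-e}$, and*

$$g(y+\theta v)\le g(y)-c_1\theta+C\theta^2\qquad(0\le\theta\le1).$$

*(c) The uniform Slater's condition holds with a universal margin $\sigma_0$.*

*Proof.* (a) We have $R\ge\frac7{16}-2\gamma$ and $r(\kappa,S)\le\omega(\kappa)+58\eta$. At most two summands of $R$ are nonzero, so $\sum_e\omega(Q_e)\omega(\kappa_e)>\frac14$. One of these products exceeds $\frac18$, and both of its factors are at most $1$.

(b) Set $p_{-1}=0$. Let $v$ move $u^{\bar e}$ to the vertex with $\kappa_e=1$, and move $p$ to the probability vector $\tilde p$ with

$$\tilde p_e=p_{e-1}+p_e,\qquad\tilde p_{e+1}=1-\tilde p_e.$$

Then $\|v\|\le2$. The weights in $f$ are positive and decreasing, so $f(y+v)\le f(y)+W^{L-e}$.

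Since $Q_e>\frac78$, the summands of $R$ with $|i-e|\ge2$ vanish near $y$. For $i=e\pm1$, the quantities $\kappa_i,S_i$ are unchanged and $Q_i$ does not decrease. With $(Q,\kappa,S)=(Q_e,\kappa_e,S_e)$, we obtain

$$R'(y;v)\ge\omega'(Q)(1-Q)\,r(\kappa,S)+\omega(Q)\,\partial_\kappa r(\kappa,S)\,(1-\kappa).\tag{10}$$

Moreover, $\omega(Q)\omega(\kappa)\le R\le\frac9{16}+2\gamma\le\frac34$. The triples in $[0,1]^2\times[0,9]$ that are ready and satisfy $\omega(Q)\omega(\kappa)\le\frac34$ form a fixed compact set. The right side of (10) is continuous and positive on this set. Indeed, its second term is positive if $\kappa<1$. If $\kappa=1$, then $\frac78<Q<1$ and its first term is positive. Hence $R'(y;v)\ge2c_1$ for a universal $c_1>0$ that does not depend on $\gamma$.

By Lemma 2(a), $\sum_iU_i$ changes by at most $C\theta$ between $y$ and $y+\theta v$. Choose $\gamma\le\eta/8$ with $\gamma C\le c_1$. The claim follows from the Lipschitz continuity of $\nabla R$.

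(c) If $|g(y)|\le\frac1{16}$, parts (a) and (b) give $G_y(y+\theta v)\le g(y)-c_1\theta+(C+4\rho_0)\theta^2$. For a small universal $\theta$, this is at most $g(y)-3\sigma_0$ with a universal $\sigma_0\in(0,\frac1{16}]$. If $g(y)<-\frac1{16}$, then $G_y(y)<-\sigma_0$. ∎

The next lemma shows that every nearly stationary point carries information about the last epoch.

**Lemma 4.** *There are universal $W$ and $c_2>0$ such that, in either instance, every nearly $\epsilon$-stationary point $x$ with $\epsilon\le c_2/\sqrt n$ has $\kappa_L(x)>\frac12$ or $S_L(x)>2$.*

*Proof.* Let $y=\hat x$. Both $\kappa_L$ and $S_L$ are $C$-Lipschitz. For small $c_2$, it therefore suffices to derive a contradiction from $\kappa_L(y)\le\frac78$ and $S_L(y)<4$. By Lemma 1, every admissible $v$ satisfies

$$\alpha f'(y;v)+(1-\alpha)g'(y;v)\ge-2\rho_0\epsilon\|v\|,\tag{11}$$

and either $\alpha=1$ or $g(y)\ge-\rho_0\epsilon^2$.

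In the unconstrained instance, $\alpha=1$ and the objective is $H$. The direction of Lemma 2(c) has $H'(y;v)\le-1/(256n)$ and $\|v\|\le\sqrt{2/n}$, which violates (11) for small $c_2$.

Now consider (4). For $i\le L$ with $p_i>0$, let $w_i$ be the admissible direction that moves mass from $p_i$ to $p_{i+1}$ at unit rate. For a universal $C_1\ge\max\{1,c_1\}$,

$$\|w_i\|=\sqrt2,\qquad f'(y;w_i)=-(W-1)W^{L-i}\le-1,\qquad g'(y;w_i)\le C_1.$$

Set $\beta=c_1/(2C_1)$ and $W=1+2/\beta$.

Since $g(y)\le0$, Lemma 3(a) provides $e$ with $\omega(Q_e),\omega(\kappa_e)\ge\frac18$. Our hypothesis on $\kappa_L$ forces $e<L$, so some $i\le L$ has $p_i>0$. If $\alpha=1$, then $w_i$ violates (11). Hence $g(y)\ge-\rho_0\epsilon^2\ge-\frac1{16}$.

*Case 1: some ready index $i$ has $p_i>0$.* Take $v$ from Lemma 3(b) for this index. The direction $v+\beta w_i$ has norm at most $4$. Along it, the derivative of $g$ is at most $-c_1/2$, and that of $f$ is at most $W^{L-i}(1-\beta(W-1))\le-1$. This violates (11).

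*Case 2: there is no such index.* Then $p_e=0$, so $Q_{e+1}\ge p_{e+1}=Q_e>0$. Thus $\omega(Q_{e+1})\ge\frac18$ but $e+1$ is not ready, which forces $S_{e+1}<4$. Take $v$ from Lemma 2(c) for epoch $e+1$.

The terms of $g$ from other epochs of the same parity vanish near $y$, and those of the opposite parity do not change along $v$. Since $\omega(Q_{e+1})\,\partial_Sr\ge\eta/8\ge\gamma$,

$$g'(y;v)\le\gamma\big(U_{e+1}'(y;v)-S_{e+1}'(y;v)\big)\le-\frac\gamma{256n},\qquad f'(y;v)=0.$$

Let $\beta'=\gamma/(512C_1n)$. The direction $v+\beta'w_{e+1}$ has norm at most $3/\sqrt n$, and both derivatives along it are at most $-\beta'$. Then (11) gives $\beta'\le6\rho_0c_2/n$, which is false for small $c_2$. ∎

We now bound the information in one query. Order the symbols $b_{ejk}$ lexicographically, and place $b_e$ immediately after $b_{enK}$.

- For the subgradient oracle, the *stages* are the triples $(e,j,k)$ with $1\le e\le L$, $j\le n/8$ and $k\le K/8$. Such a stage *releases* all symbols up to and including $b_{ejk}$.
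- For the other two oracles, the stages are the triples $(e,j,1)$ with $j\le n/8$. Such a stage releases all symbols up to and including $b_{ejK}$.

A point is *blind* at stage $(e,j,k)$ if the hidden coordinates of $b_{ejk}$ and of all later symbols are below $\tau$.

**Lemma 5.** *Suppose two choices of symbols agree on those released at a stage, and $x$ is blind at that stage for both. Then the oracle gives the same answer at $x$ for both choices. This holds in either instance, even if the subgradient oracle returns entire subdifferentials.*

*Proof.* Let the stage be $(e,j,k)$. Call a point *quiet* if $a_{e'j'}<\frac14$ for all $(e',j')\ge(e,j)$ in lexicographic order, and $\kappa_{e'}<\frac14$ for all $e'\ge e$. A blind point is quiet, since $(k-1)/K+\tau<\frac14$. The following facts hold near a quiet point.

- All terms of epochs after $e$ vanish.
- $S_e$ involves only the blocks before $j$, and its value at the point is at most $9/8$. Hence $r(\kappa_e,S_e)=\eta S_e$.
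- In the smooth guide, the terms with index above $j$ vanish.
- In the non-smooth guide, $\chi(a_{ej})=0$ and the pieces of later blocks are inactive. Indeed, with $A=\sum_{i=1}^{j-1}(1-\chi(a_{ei}))$, these pieces are below $-A-1$ at the point, while $\max_{k'}h_{ejk'}>-A-\frac38$.

So near a quiet point, $g$ and $H$ are given by fixed formulas in $p$, $\kappa_0$ and the hidden coordinates of the symbols up to $b_{ejK}$. This settles the gradient oracle. At a blind point, every $k'>k$ also satisfies $h_{ejk'}\le-A-(k+1)\tau<h_{ejk}$. This settles the subgradient oracle.

For the subproblem oracle, suppose (2) is feasible for the first choice, with solution $y$. By Lemma 1, $y$ minimizes $\mathcal L+\rho_0\|\cdot-x\|^2$ over $\mathcal X$, where $\mathcal L$ is a convex combination of the objective and the constraint. Lowering register coordinates to nonnegative values preserves membership in $\mathcal X$.

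Fix a block $(e',j')\ge(e,j)$. Replace each of its hidden coordinates in $y$ by the minimum of its values at $y$ and at $x$. This changes $S_{e'}$ by at most $9/n$ and the smooth guide by at most $2/n$, so it changes $\mathcal L$ by at most $C/n$. By Jensen's inequality, it lowers $\|y-x\|^2$ by at least $\frac1n[a_{e'j'}(y)-a_{e'j'}(x)]_+^2$. Optimality of $y$ gives

$$a_{e'j'}(y)\le\tau+\sqrt{C/\rho_0}.$$

Lowering one key changes $\mathcal L$ by at most $C$, so the same bound holds for $\kappa_{e'}(y)$ when $e'\ge e$. With $\rho_0\ge64C$, the point $y$ is quiet for the first choice.

Near $y$, therefore, $\mathcal L$ does not depend on any coordinate that an unreleased symbol could select. By optimality, each such coordinate is no larger at $y$ than at $x$. Hence $y$ is quiet for the second choice too, and the two problems coincide near $y$. Thus $y$ is a local solution of the second subproblem, and by convexity it is the global solution. Exchanging the two choices shows that they also agree on infeasibility. ∎

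*Counting queries.* Let $N$ be the number of stages, so $N=LnK/64$ for the subgradient oracle and $N=Ln/8$ otherwise. Draw the symbols independently and uniformly, and fix the random seed of an algorithm that makes fewer than $N$ queries. After padding, call its queries $x^1,\dots,x^{N-1}$ and its output $x^N$.

Consider a simulated run in which $x^q$ receives the common answer that Lemma 5 associates with the symbols released at the $q$th stage. If no completion of those symbols makes $x^q$ blind, give a fixed default answer. In this run, $x^q$ is independent of the symbol indexing the $q$th stage and of all later symbols.

A register has at most $1/\tau$ coordinates of size at least $\tau$. Hence the probability that some $x^q$ is not blind at the $q$th stage is at most $NL(nK+1)/(\tau B)$. Choose $B$ to make this at most $\frac14$.

Outside this event, the simulated and true runs coincide, and the output is blind at the last stage. It then has $\kappa_L<\frac14$ and $S_L\le\frac98$. By Lemma 4, it is not nearly $(c_2/\sqrt n)$-stationary. Averaging over the seed gives one choice of symbols for which the success probability is at most $\frac14$.

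*Rescaling.* For $D'\le D$, put $\ell=D'/4$ and $\nu=\rho\ell^2/\rho_0$. Replace $\mathcal X$ by $\ell\mathcal X$ and each function $h$ by $\nu h(\cdot/\ell)$. The modulus becomes $\rho$, the diameter is at most $D'$, and solutions of (2) are multiplied by $\ell$.

Let $n$ be the largest multiple of $8$ not exceeding $(c_2\ell/\epsilon)^2$. When $\epsilon\le cD'$ and $c$ is small, $n\ge8$ and $n=\Theta(D'^2/\epsilon^2)$. For the smooth guide take $K=8$. For the non-smooth guide, let $K$ be the largest multiple of $8$ not exceeding $n(M/\rho D')^2$. Then $K=\Theta(\mathcal K)$, and the subgradients of the rescaled $g$ and $H$ have norm at most $\rho\ell(1+\sqrt{K/n})\le M$.

For the bounds involving $N_{\rm cvx}$, use the unconstrained instance with $D'=\min\{D,\sqrt{\Delta/\rho}\}$ and rescaled constraint equal to $-2\rho D^2$. It satisfies the uniform Slater's condition with margin $\rho D^2$. Its gap is at most $11\nu\le\Delta$, and $n=\Theta(N_{\rm cvx})$. This also proves the bounds involving $N_{\rm wc}$ when $\Gamma<W^2$, because then $N_{\rm wc}=O(N_{\rm cvx})$.

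If $\Gamma\ge W^2$, use (4) with $D'=D$ and $L=\lfloor\log_W\Gamma\rfloor-1\ge1$. The objective is linear and independent of the symbols. Its range on the domain is at most $\nu W^{L+1}\le\Delta$, and its gradient has norm at most $2\nu W^{L+1}/\ell\le\Delta/D$. The Slater margin is $\nu\sigma_0\ge c\rho D^2$. Finally, $L=\Theta(\log(1+\Gamma))$, so $Ln=\Theta(N_{\rm wc})$. Taking $c\le W^{-2}$ sufficiently small completes the proof. ∎
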